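\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Ct}{C_{T,\delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{A Short Proof of the One-Sided Loss Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under one-sided feedback, a learner sees a label only when it accepts the
example. Jiang, Jiang and Pacchiano showed that for generalized linear models, an
optimistic learner has cumulative loss of order $\sqrt T$ over $T$ batches. We
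give a short proof of their theorem that imports no concentration inequality and
no bandit lemma. The loss of each batch is bounded through the increment of a
log-determinant, and these increments telescope. The proof keeps the original
exploration bonus, improves the dependence on the batch size, and applies whether
or not the covariance matrix is updated inside a batch.
\end{abstract}

\section{INTRODUCTION}

A lender finds out whether a loan is repaid only by granting it, and a
recommender finds out whether an item is liked only by showing it. Such a learner
chooses its own training data, so a wrong refusal may never be corrected. Jiang,
Jiang and Pacchiano~\cite{jiang} studied this problem for generalized linear
models. Their main result \cite[Theorem~2]{jiang} concerns a learner that adds an
uncertainty bonus to each prediction before comparing it with a cutoff. Over $T$
batches of $N$ points in dimension $d$, its loss is at most
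$dN\sqrt{T\min(N,d)}$, up to logarithms, model constants and the cost of
initialization.

We prove this theorem from first principles. Let $A_t$ be the covariance matrix
of the points accepted up to round $t$, and put
$g_t=\log_2(\det A_t/\det A_{t-1})$. The argument rests on one inequality for the
loss $r_t$ of round $t$,
\begin{equation}\label{eq:key}
r_t\le N\Ct\,g_t+2\rho_t\sqrt{Ng_t},
\end{equation}
where $\Ct$ bounds the cost of a mistake and $\rho_t$ is the scale of the bonus.
The paper contributes the following.
\begin{itemize}
\item In Section~\ref{sec:adaptive}, we state the guarantee with explicit
constants. Its rate $d\sqrt{NT}+dN$ implies that of~\cite{jiang}.
\item In the same section, we treat two versions of the algorithm together. The
pseudocode of~\cite{jiang} updates the covariance matrix after every acceptance,
while the proof there holds it fixed during a batch.
\item In Appendix~\ref{sec:proof}, we give the complete proof. It consists of one
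Gaussian integral, the inequality~\eqref{eq:key}, and a telescoping sum.
\end{itemize}

\section{RELATED WORK}

Helmbold et al.~\cite{helmbold} introduced one-sided feedback as ``apple
tasting.'' Jiang et al.~\cite{jiang} analyze their learner by encoding each batch
as a bandit problem with $2^N$ arms in dimension $d+1$ and adapting the argument
of Filippi et al.~\cite{filippi}. They quote a vector martingale tail bound
from~\cite{filippi}, invert an averaged Jacobian, and prove a potential lemma for
truncated eigenvalues. We know of no other published proof of their theorem.
Pacchiano et al.~\cite[Appendix~A]{pacchiano} observe that an optimistic model has
no false negatives. We use this observation in place of the bandit encoding.

The closest techniques come from batched bandits. Han et al.~\cite{han} prove a
potential lemma for batches. Takemura et al.~\cite{takemura} obtain the rate
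$d\sqrt{NT}+dN$ for linear semi-bandits by summing truncated confidence widths
and separately counting the wide arms. Chan et al.~\cite{chan} obtain the same
rate for parallel bandits. Their linear analysis allows updates inside a batch
and sets aside the rounds in which the covariance doubles, an idea that we borrow.
They reach generalized linear models through the eluder dimension. Howson et
al.~\cite{howson} treat generalized linear bandits with delays. These papers
analyze other algorithms, but the form of our rate is already in this literature.

Our individual tools are known. The Gaussian integral is the method of mixtures
of de la Pe\~na et al.~\cite{pena} and Abbasi-Yadkori et al.~\cite{abbasi}, used
at a fixed time. Monotonicity of the score is standard; see Li et al.~\cite{li}.
Telescoping determinants underlie the elliptical potential
lemma~\cite{dani,abbasi}, and determinant doubling appears in~\cite{abbasi}.
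Oetomo et al.~\cite{oetomo}, correcting Qin et al.~\cite{qin}, apply
$\det(I+W)\ge1+\operatorname{tr}W$ to batches.

What we add is a shorter route through these tools. A proof assembled from the
later literature would combine a time-uniform martingale bound, a potential
lemma, a count of exceptional rounds or arms, and a comparison of the matrices
within a batch. Here Markov's inequality suffices for the first, so there is no
stopping-time argument. The other three are replaced by~\eqref{eq:key}, whose
proof has a single line of eigenvalue computation.

\section{PROBLEM SETUP}

We use the model of~\cite{jiang}. Round $0$ supplies $K$ labeled points
$(x_i^0,y_i^0)\in\R^d\times\R$, all of which count as accepted. In each round
$t\ge1$ the learner sees $x_1^t,\dots,x_N^t$, chooses actions $a_i^t\in\{0,1\}$,
and receives $y_i^t$ for $i\in I_t:=\{i:a_i^t=1\}$. The features may depend on the
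past. We write $\|x\|_A=\sqrt{x^\top Ax}$, and $\log$ is the natural logarithm.
A cutoff $c$ is fixed throughout.

\begin{assumption}[GLM Model]\label{a:glm}
The labels are $y_i^t=\mu(x_i^{t\top}\beta^*)+\epsilon_i^t$. The known link $\mu$
is continuously differentiable, with $0<\mu'\le L$ and $|\mu(0)-c|\le\gamma+c$.
\end{assumption}

\begin{assumption}[Bounded Covariate]
Every feature vector has $\|x_i^t\|_2\le B$.
\end{assumption}

\begin{assumption}[Parameter Diameter]
We have $\|\beta^*\|_2\le M$.
\end{assumption}

\begin{assumption}[Subgaussian Noise]\label{a:noise}
Let $\mathcal F_t$ be generated by the features of rounds $0,\dots,t$ and the
noise of rounds $0,\dots,t-1$. There is $\phi>0$ such that, for every $t\ge0$, the
$\epsilon_i^t$ are independent given $\mathcal F_t$ and satisfy
$\E[\exp(\tau\epsilon_i^t)\mid\mathcal F_t]\le\exp(\phi^2\tau^2)$ for all
$\tau\in\R$.
\end{assumption}

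Let $\eta\in(0,L]$ be a lower bound for $\mu'$ on $[-BM,BM]$. One exists because
$\mu'$ is continuous and positive.

\begin{remark}
These statements spell out two conventions on which the proof in~\cite{jiang}
relies. That paper writes $\mu(0)\le\gamma$, but uses the condition in the form
above when bounding the loss in its Lemma~1; this form holds whenever
$|\mu(0)|\le\gamma$ and $c\ge0$. Also, the independence of the noise is
understood conditionally, and the noise condition covers the initial sample.
\end{remark}

\begin{definition}[One-Sided Loss]
The loss in round $t$ and the cumulative loss are
\[
r_t=\sum_i|\mu(x_i^{t\top}\beta^*)-c|\cdot
\mathbf 1\Big\{a_i^t\ne\mathbf 1\{\mu(x_i^{t\top}\beta^*)>c\}\Big\},
\qquad R_T=\sum_{t=0}^Tr_t.
\]
\end{definition}

Thus $R_T$ includes the cost of the initial sample. By Assumptions 1--3, a single
mistake costs at most $LBM+\gamma+c$, and hence at most
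\[
\Ct:=LBM+\gamma+c+\phi\sqrt{\log(2T/\delta)}.
\]

\section{ADAPTIVE ALGORITHM}\label{sec:adaptive}

The covariance matrix and the score of the data accepted up to round $t$ are
\[
A_t=\sum_{k=0}^t\sum_{i\in I_k}x_i^kx_i^{k\top},\qquad
G_t(\beta)=\sum_{k=0}^t\sum_{i\in I_k}\big(y_i^k-\mu(x_i^{k\top}\beta)\big)x_i^k.
\]
As in~\cite{jiang}, the initial sample is required to satisfy
$A_0\succeq\lambda_0I$ with $\lambda_0>0$, and the scale of the bonus is
\[
\rho_t=\frac{2L}{\eta}\,\kappa\,\Ct\sqrt{2d\log t}\sqrt{\log(2dT/\delta)},
\qquad \kappa=\sqrt{3+2\log(1+2NB^2/\lambda_0)}.
\]

\begin{algorithm}[ht]
\caption{\textsc{Adaptive One-Sided Learner} \cite[Algorithm~2]{jiang}}
\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
  \State Choose $\beta_t\in\argmin_{\|\beta\|_2\le M}
         \|G_{t-1}(\beta)\|_{A_{t-1}^{-1}}$ and set $A\gets A_{t-1}$
         \label{line:fit}
  \For{$i=1,\dots,N$}
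    \State Set $a_i^t=\mathbf 1\{\mu(x_i^{t\top}\beta_t)
           +\rho_t\|x_i^t\|_{A^{-1}}>c\}$, and observe $y_i^t$ if $a_i^t=1$
    \State $A\gets A+a_i^t\,x_i^tx_i^{t\top}$ \label{line:update}
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Line~\ref{line:fit} merges the two fitting steps of~\cite{jiang}. There one
solves $G_{t-1}(\hat\beta_t)=0$ and, if $\|\hat\beta_t\|_2>M$, minimizes
$\|G_{t-1}(\beta)-G_{t-1}(\hat\beta_t)\|_{A_{t-1}^{-1}}$ over the ball. Either
outcome is a minimizer in line~\ref{line:fit}, which also makes sense when the
score has no zero. Ties are broken by any fixed measurable rule. (The projection
printed in~\cite{jiang} starts its sums at round $1$, but the proof there
identifies them with the sums in the score equation. We start both at round $0$.)

Deleting line~\ref{line:update} gives the version analyzed in~\cite{jiang}. The
difference matters: that line shrinks the bonus while $\beta_t$ stays the same,
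so the learner may cease to be optimistic in the middle of a batch.

The idea of the proof is that the determinant pays for every mistake. A round
that doubles the determinant can be charged its worst-case loss. In any other
round the matrix barely moves, so the learner stays optimistic and errs only on
accepted points. Each such error is at most twice the bonus, and the bonuses of
the accepted points are bounded by the growth of the determinant. This gives the
following guarantee, proved in Appendix~\ref{sec:proof}.

\begin{theorem}[Guarantee for Algorithm~\ref{alg}]\label{thm}
Let Assumptions 1--4 hold, let $T\ge1$ and $0<\delta<\min\{1,d/e\}$, and put
$\Gamma=d\log_2(1+TNB^2/\lambda_0)$. With or without line~\ref{line:update},
Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R_T\le\Ct(K+4N+N\Gamma)+2\rho_T\sqrt{NT\Gamma}.
\end{equation}
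In particular, with $s=\min(N,d)$, it satisfies the bound of
\cite[Theorem~2]{jiang},
\begin{equation}\label{eq:source}
R_T\le\tO\Big(\Ct K+\frac L\eta\,\Ct\sqrt{Ts}\,dN\Big),
\end{equation}
where $\tO$ suppresses polylogarithmic factors in $T,\delta^{-1},d,N,B$ and
$\lambda_0^{-1}$.
\end{theorem}

\section{DISCUSSION}

One-sided feedback suits this argument because an optimistic learner errs only
on points that enter its covariance matrix. Working with that matrix directly
removes the bandit encoding and saves a factor $\sqrt{Ns}$ in the term that grows
like $\sqrt T$. The probabilistic step remains the classical Gaussian mixture,
which we have shortened but not replaced. The factor $L/\eta$ comes from the
bonus, and our proof does not improve it.

\newpage
\appendix
\section{Proof for Algorithm~\ref{alg}}\label{sec:proof}

We condition on the initial features throughout, so that $A_0$ is fixed. Put
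$b=NB^2/\lambda_0$. Each batch adds at most $NB^2I\preceq bA_0$ to the covariance
matrix, so
\begin{equation}\label{eq:det}
\det A_t\le(1+tb)^d\det A_0.
\end{equation}
The first lemma contains all of the probability.

\begin{lemma}[Estimation Error]\label{lem:est}
With probability at least $1-\delta$, every $t$ with $5\le t\le T$ satisfies
$\sqrt2\,L\,\|\beta_t-\beta^*\|_{A_{t-1}}\le\rho_t$.
\end{lemma}

\begin{proof}
Fix such a $t$. Write $V=A_{t-1}$, $\Delta=\beta_t-\beta^*$ and
$S=G_{t-1}(\beta^*)=\sum_{k<t}\sum_{i\in I_k}\epsilon_i^kx_i^k$. Using
$\mu'\ge\eta$ on $[-BM,BM]$, and then Cauchy--Schwarz and the minimality of
$\beta_t$, we get
\begin{equation}\label{eq:mono}
\eta\|\Delta\|_V^2\le\Delta^\top\big(G_{t-1}(\beta^*)-G_{t-1}(\beta_t)\big)
\le2\|\Delta\|_V\|S\|_{V^{-1}}.
\end{equation}
To bound $S$, fix $\theta\in\R^d$. The actions in round $k$ are
$\mathcal F_k$-measurable, so Assumption~\ref{a:noise}, applied round by round
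with $\tau=a_i^k\theta^\top x_i^k$, gives
$\E\exp(\theta^\top S-\phi^2\|\theta\|_V^2)\le1$. As $V\succeq A_0$,
\[
\E\exp\big(\theta^\top S-2\phi^2\|\theta\|_V^2\big)
\le\exp\big(-\phi^2\|\theta\|_{A_0}^2\big).
\]
Integrate both sides over $\theta\in\R^d$. By Tonelli's theorem and completing
the square,
\[
\E\Big[\det(2V)^{-1/2}\exp\big(\|S\|_{V^{-1}}^2/(8\phi^2)\big)\Big]
\le(\det A_0)^{-1/2}.
\]
Let $m=\log(2T/\delta)$. By~\eqref{eq:det} and Markov's inequality, with
probability at least $1-\delta/T$,
\begin{equation}\label{eq:noise}
\|S\|_{V^{-1}}^2\le\phi^2\big(8m+4d\log(2+2(t-1)b)\big).
\end{equation}

It remains to compare this with the prescribed $\rho_t$. Put
$\Lambda=d\kappa^2\log t$. Since $t\ge5$, we have $\log t\ge3/2$, $\Lambda\ge4$,
$m\ge2$ and $2+2(t-1)b\le t(1+2b)\le t^{\kappa^2/3}$. Hence~\eqref{eq:noise} gives
\[
\|S\|_{V^{-1}}^2\le\phi^2\big(8m+\tfrac43\Lambda\big)\le3\phi^2m\Lambda
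\le\Ct^2\,\Lambda\log(2dT/\delta)=\frac{\eta^2\rho_t^2}{8L^2},
\]
where we used $\phi^2m\le\Ct^2$ and $2dT/\delta>10e>e^3$. Now
apply~\eqref{eq:mono} and take a union bound over $t$.
\end{proof}

The rest is deterministic. Recall that $g_t=\log_2(\det A_t/\det A_{t-1})\ge0$.

\begin{lemma}[Loss of One Batch]\label{lem:loss}
On the event of Lemma~\ref{lem:est}, every $t$ with $5\le t\le T$ satisfies
$r_t\le N\Ct\,g_t+2\rho_t\sqrt{Ng_t}$.
\end{lemma}

\begin{proof}
Since $r_t\le N\Ct$, we may assume $g_t\le1$. Let $\nu_1,\dots,\nu_d\ge0$ be the
eigenvalues of $A_{t-1}^{-1/2}(A_t-A_{t-1})A_{t-1}^{-1/2}$. Taking the trace, and
using the convexity of $g\mapsto2^g$ in the last step,
\begin{equation}\label{eq:trace}
\sum_{i\in I_t}\|x_i^t\|_{A_{t-1}^{-1}}^2=\sum_j\nu_j
\le\prod_j(1+\nu_j)-1=2^{g_t}-1\le g_t.
\end{equation}
In particular every $\nu_j\le1$. Take a point $x$ of the batch, and let $A$ be
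the matrix used to decide on it. In both versions of the algorithm,
$A_{t-1}\preceq A\preceq A_t\preceq2A_{t-1}$. So Lemma~\ref{lem:est} gives
\[
|\mu(x^\top\beta_t)-\mu(x^\top\beta^*)|
\le L\|\beta_t-\beta^*\|_A\|x\|_{A^{-1}}\le\rho_t\|x\|_{A^{-1}}.
\]
If $x$ is rejected, then $\mu(x^\top\beta^*)\le c$ and $x$ costs nothing. If $x$
is accepted, then $\mu(x^\top\beta^*)>c-2\rho_t\|x\|_{A^{-1}}$, so $x$ costs at
most $2\rho_t\|x\|_{A^{-1}}\le2\rho_t\|x\|_{A_{t-1}^{-1}}$. Summing over $I_t$
with Cauchy--Schwarz and~\eqref{eq:trace} yields $r_t\le2\rho_t\sqrt{Ng_t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Rounds $0,\dots,4$ cost at most $\Ct(K+4N)$ in total. The $g_t$ telescope, so
$\sum_{t=1}^Tg_t\le\Gamma$ by~\eqref{eq:det}, and
$\sum_{t=1}^T\sqrt{g_t}\le\sqrt{T\Gamma}$ by Cauchy--Schwarz. Summing
Lemma~\ref{lem:loss} over $5\le t\le T$ and using $\rho_t\le\rho_T$
proves~\eqref{eq:main}.

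Since $\Gamma=\tO(d)$ and $\rho_T=\tO(\frac L\eta\Ct\sqrt d)$, the right side
of~\eqref{eq:main} is $\tO(\Ct K+\Ct dN+\frac L\eta\Ct d\sqrt{NT})$. This
implies~\eqref{eq:source}, because $L/\eta\ge1$ and both $N$ and $\sqrt{NT}$ are
at most $N\sqrt{Ts}$.
\end{proof}

\end{document}
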